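# Every Window Counts: The Exact Cost of Local Calibration in Online Conformal Forecasting

Claude

*Autonomous unpublished manuscript*

## Abstract

The Local Calibration Requirement (LCR) asks prediction intervals to reach coverage $1-\alpha$ in each operating window of $w$ steps. Sanchela and Anand (2026) proposed Locally Adaptive Conformal Inference (LACI) for this purpose. They compared it favourably with weighted Adaptive Conformal Inference (ACI) for one step, under a condition on past errors. We replace this comparison with an unconditional guarantee of optimal cost. Our method, Window-Exact Conformal Inference (WECI), is deterministic, runs in polynomial time, and has zero local coverage error at every time on every data stream. For i.i.d. scores with an unknown regular distribution, its long-run mean width exceeds the oracle width by $(K+o(1))w^{-2/3}$, with an explicit constant $K$. No method has a smaller constant, even if it knows the distribution and is allowed a mean local error of $o(w^{-2/3})$. Methods that enforce the LCR by confining the cumulative error to a band pay at least $3^{1/3}$ times as much. We also settle the global calibration of LACI itself: its worst-case long-run coverage tends to $(1-\alpha)^2$ as $w$ grows.

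## 1 Introduction

Forecast intervals are used to schedule generation, hold reserves and limit financial risk. Such decisions are settled day by day or week by week. A forecaster whose misses arrive in clusters can therefore be costly even when its yearly coverage is correct.

ACI (Gibbs and Candès, 2021) controls the long-run frequency of misses on any data stream. Sanchela and Anand (2026) call this the Global Calibration Requirement (GCR). They argue for the stronger LCR and propose LACI, which weights each past miss by the local coverage error at that time.

Their main theoretical result, Proposition 2, starts LACI and recency-weighted ACI from a common state. If every past miss occurred at a time of above-average local error, LACI chooses a lower next miscoverage level, so its next local error is no larger. This result is conditional, concerns one step, and does not bound the local error. It also leaves out the width, which matters because an interval spanning the whole outcome range never misses. The authors list global and local guarantees for LACI as open problems.

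Our contributions are as follows.

1. We determine the worst-case long-run coverage of LACI for long windows. It is $(1-\alpha)^2$, so LACI guarantees neither the GCR nor the LCR.
2. We introduce WECI, whose local error is zero at all times on all streams. Its local error is thus never above that of ACI, LACI or any other method, and is strictly below it whenever theirs is positive.
3. We find the least excess width compatible with local calibration, including the leading constant. WECI attains it without knowing the score distribution.
4. We find the best constant available to band methods, the mechanism behind ACI and recent truncation and barrier rules. It is larger by the factor $3^{1/3}\approx1.44$.

Section 2 reviews earlier work and Section 3 sets up the metrics. Section 4 analyses existing frameworks. Section 5 presents WECI and the main result, Proposition 3. Section 6 treats operating costs, and Section 7 discusses limitations. All proofs are in Appendix A.

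## 2 Related Work

### 2.1 Adaptive Conformal Inference

With step size $\gamma$, the telescoping argument of Gibbs and Candès (2021) bounds the local error of ACI by $O(1/(\gamma w))$. Lowering the target by this amount enforces the LCR. The fluctuations of ACI cost a further width of order $\gamma$ (Zaffran et al., 2022), so these bounds give at best an excess width of order $w^{-1/2}$. DtACI (Gibbs and Candès, 2024) and SAOCP (Bhatnagar et al., 2023) control regret on time intervals, but do not eliminate local coverage errors.

### 2.2 The Cost of Coverage Constraints

The closest work is Liu (2026), who requires at most $\lfloor\alpha t\rfloor$ misses in the first $t$ steps and finds the orders of the resulting excess set size. As Liu notes, this quota does not imply rolling-window coverage. We use two ideas from that paper: the width decomposition (5), and choosing the level as a fraction of feasible completions.

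Gui, Barber and Ma (2026) and Liang, Ren and Chen (2026) find the optimal rates in the trade-off between long-run and training-conditional coverage, using truncation and a barrier respectively. An inverse-square relation between control cost and band width appears in Berry and Gallager (2002) and in Liu's barrier analysis. That relation already suggests the exponent $2/3$ as an upper bound.

A window budget can also be viewed as a reusable resource. Balseiro, Ma and Zhang (2023) study the order of the loss in that problem for policies that depend only on the current stock.

Our result gives the exact constant for sliding windows over all history-dependent methods. Its lower bound tolerates small local errors, and band methods provably cannot attain it.

### 2.3 Non-intersecting Paths

Rewriting a moving-sum constraint as non-intersection of paths goes back to work on scan statistics (Shepp, 1971; Naus, 1974). We use the following determinant formula (Karlin and McGregor, 1959; Lindström, 1973; Gessel and Viennot, 1985). Suppose that, in a finite weighted acyclic digraph, vertex-disjoint paths can join $n$ sources to $n$ sinks only in the listed order. Then the total weight of such families equals the determinant of the matrix of source-to-sink path weights.

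Computing the entropy of non-intersecting lines from antisymmetric eigenfunctions is an idea of de Gennes (1968). For paths on a cylinder, see Fulmek (2004). We prove the estimates that we need.

## 3 Calibration and Width: Definitions and Metrics

### 3.1 Calibration Metrics

At time $t$, a base forecaster supplies nested intervals $I_t(q)$ of width $q\in[0,\bar q]$. The largest is the whole outcome range, for example from zero to installed capacity. The score $R_t$ is the smallest $q$ for which $I_t(q)$ contains the outcome.

A *method* uses past information and independent randomness to choose a width $q_t$, or the empty set, which has width zero. Let $\mathrm{err}_t\in\{0,1\}$ indicate a miss, with $\mathrm{err}_t=0$ for $t\le0$. Fix $\alpha\in(0,1)$ and write

$$\sigma^2=\alpha(1-\alpha),\qquad k=\lfloor\alpha w\rfloor,\qquad N_t=\sum_{s=t-w+1}^t\mathrm{err}_s,\qquad \mathrm{LE}_t=\Big(\frac{N_t}{w}-\alpha\Big)_+ .$$

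Thus $\mathrm{LE}_t$ is the left local error of Sanchela and Anand. The coverage, mean local error and mean width up to time $T$ are

$$\mathrm{PICP}_T=1-\frac1T\sum_{t\le T}\mathrm{err}_t,\qquad \mathrm{LPICE}_T=\frac1T\sum_{t\le T}\mathrm{LE}_t,\qquad \mathrm{MPIW}_T=\frac1T\sum_{t\le T}q_t .$$

We say that the LCR holds exactly if $\mathrm{LE}_t=0$ for all $t$. It then holds for centred and right windows as well.

### 3.2 A Benchmark for Width

Our coverage guarantees need no distributional assumption. Widths are compared under the following one.

**Assumption 1.** Each $R_t$ is independent of the information used to choose $q_t$, which includes the past scores. Its distribution function $F$ is the same for all $t$, and is continuous and strictly increasing on $[0,\bar q]$, with $F(0)=0$. The function $W(a)=F^{-1}(1-a)$ is twice differentiable at $\alpha$, with $A=-W'(\alpha)>0$ and $B=W''(\alpha)>0$. Finally,

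$$\psi(a):=W(a)-W(\alpha)+A(a-\alpha)>0\qquad\text{for all }a\in[0,1]\setminus\{\alpha\}.$$

The conditions on $W$ hold, for example, if the score density is positive and has a negative derivative. The oracle interval has width $W(\alpha)$. Define

$$K=\frac32\left(\frac{\pi^2\sigma^4A^2B}{3}\right)^{1/3}.\tag{1}$$

Under Assumption 1, $\mathrm{LPICE}_T$ and $\mathrm{MPIW}_T$ denote expectations. Asymptotic statements refer to $w\to\infty$ with $\alpha$ and $F$ fixed. The method and the horizon $T$ may depend on $w$.

## 4 Existing Frameworks: Local Calibration and Its Cost

### 4.1 LACI does not meet the GCR

For $M\in(0,1)$ and $\gamma>0$, LACI starts at $\alpha_1=\alpha$ and updates

$$\alpha_{t+1}=\alpha_t+\gamma(\alpha-\hat e_t),\qquad \hat e_t=\frac{\sum_{s\le t}M^{t-s}\,\mathrm{LE}_s\,\mathrm{err}_s}{\sum_{s\le t}M^{t-s}\,\mathrm{LE}_s},\tag{2}$$

where we set $0/0=0$. It issues the base prediction set of level $\alpha_t$, which is the whole range if $\alpha_t<0$.

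**Proposition 1.**

(a) *For every stream and every $\gamma>0$, LACI satisfies*
$$\liminf_{T\to\infty}\mathrm{PICP}_T\ge(1-\alpha)^2-\frac{2\sigma}{\sqrt{(1-M)w}}.$$

(b) *Suppose that the sets with levels in $[\alpha/2,(1+\alpha)/2]$ are neither empty nor the whole range. Suppose also that $\rho:=M^{w-k-1}/\sum_{j=0}^{w-k-1}M^j<\alpha$. For every $\varepsilon>0$ and all sufficiently small $\gamma$, some stream gives*
$$\limsup_{T\to\infty}\mathrm{PICP}_T\le\frac{(1-\alpha)(1-k/w)}{1-\rho}+\varepsilon .$$

**Interpretation of Proposition 1.** As $w\to\infty$, the worst coverage over streams and step sizes tends to $(1-\alpha)^2$. For $\alpha=0.1$, $w=24$ and $M=0.95$, part (b) gives coverage below $0.847$ when $\gamma$ is small. ACI has long-run coverage $0.9$ on the same stream. The one-step comparison of local coverage therefore cannot be iterated, and a guarantee for all times needs a different update.

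### 4.2 Band Methods and the LCR

We call a method a *band method* if $\sum_{s\le t}(p-\mathrm{err}_s)$ stays in a fixed interval of length $r$ for all $t\ge0$, where $p\in(0,1)$ and $pw+r\le\alpha w+1$.

A band gives $N_t\le pw+r$, so the last condition holds whenever this bound certifies the LCR. The class includes ACI with a suitably lowered target. It also includes the corresponding fixed-width versions of the truncation and barrier rules of Section 2.2.

Here is one member. Take $1/(\alpha w)<\gamma<1$, $p=\alpha-1/(\gamma w)$ and $z_1=1/2$, and set

$$z_{t+1}=z_t+\gamma(p-\mathrm{err}_t),\qquad a_t=\operatorname{clip}_{[0,1]}\frac{\sin(\pi\gamma p)\,\sin\big(\pi z_t-\pi\gamma(1-p)\big)}{\sin(\pi\gamma)\,\sin(\pi z_t)}.\tag{3}$$

Issue the set of level $a_t$, where level $0$ means the whole range and level $1$ means the empty set. This is the ACI recursion with a nonlinear link, in the spirit of the saturating integrator of Angelopoulos, Candès and Tibshirani (2023) and the barrier of Liu (2026).

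**Proposition 2.** *Rule (3) meets the LCR exactly on every stream. Under Assumption 1 and for $T\ge w^2$, every band method satisfies*
$$\mathrm{MPIW}_T\ge W(\alpha)+\big(3^{1/3}K-o(1)\big)w^{-2/3}.$$
*Rule (3) attains this bound with widths $W(a_t)$ and $\gamma=(A/(\pi^2\sigma^4Bw))^{1/3}$.*

## 5 Window-Exact Conformal Inference (WECI) for Probabilistic Forecasting

A band keeps the error count close to a fixed straight line. The LCR asks for less: it only compares the error path with its own course $w$ steps earlier. WECI uses this freedom.

### 5.1 The WECI Algorithm

Assume $\alpha w\ge2$ and $(1-\alpha)w>1$. Divide time into cycles of $w^3$ steps. Write the errors of a cycle, row by row, as a binary array $y$ with $n=w^2$ rows and $w$ columns. Let $y_j(u)$ be the number of ones among the first $u$ entries of row $j$.

For a spacing $d\in\{2,\dots,k\}$, put $m=k-d+1$ and $\beta(u)=\lfloor ku/w\rfloor$. Let $\Omega_d$ be the set of arrays that satisfy, for all applicable $j$ and $u$,

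$$y_j(w)=m,\qquad y_{j+1}(u)-y_j(u)\le d-1,\qquad y_1(u)\le\beta(u),\qquad y_n(u)\ge\beta(u)-(d-1).\tag{4}$$

This set is nonempty, since we may take $y_j=\min(\beta,m)$ for every $j$. For a binary word $v$, let $Z_d(v)$ count the arrays in $\Omega_d$ that begin with $v$. Let $\widehat W_t(a)$ be the empirical $(1-a)$-quantile of $R_1,\dots,R_{t-1}$, with $\widehat W_1=\bar q$.

**Algorithm 1 (WECI).** In each cycle:

1. With the current $\widehat W$ and $h=1/w$, compute
$$\hat A=\frac{\widehat W(\alpha-h)-\widehat W(\alpha+h)}{2h},\qquad \hat B=\frac{\widehat W(\alpha-h)-2\widehat W(\alpha)+\widehat W(\alpha+h)}{h^2}.$$
2. If both are positive, let $d$ be an element of $\{2,\dots,k\}$ nearest to $(\pi^2\sigma^4\hat Bw/(3\hat A))^{1/3}$. Otherwise let $d=2$. Let $v$ be the empty word.
3. At each time $t$ of the cycle:
   - set $a_t=Z_d(v1)/Z_d(v)$;
   - issue the whole range if $a_t=0$, the empty set if $a_t=1$, and $I_t(\widehat W_t(a_t))$ otherwise;
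   - observe $\mathrm{err}_t$ and append it to $v$.

### 5.2 Analysis of the WECI Algorithm

For any method under Assumption 1, let $p_t=1-F(q_t)$ be its conditional miss probability. Let $\mathrm{kl}$ denote Bernoulli relative entropy. For $\eta>0$, define

$$\Delta=\alpha-\frac1T\sum_{t\le T}\mathbb Ep_t,\qquad H=\frac1T\sum_{t\le T}\mathbb E\,\mathrm{kl}(p_t\|\alpha),\qquad H^\eta=\frac1T\sum_{t\le T}\mathbb E\big[\mathrm{kl}(p_t\|\alpha)\,\mathbb I\{|p_t-\alpha|\le\eta\}\big].$$

Since $q_t=W(p_t)$,

$$\mathrm{MPIW}_T-W(\alpha)=A\Delta+\frac1T\sum_{t\le T}\mathbb E\,\psi(p_t).\tag{5}$$

A method thus pays for average over-coverage and for varying its level. The first lemma shows that local calibration forces a trade-off between the two. It counts only small variations, for which $\psi$ is nearly proportional to $\mathrm{kl}$.

**Lemma 1.** *Under Assumption 1, let $T\ge w^2$, $\mathrm{LPICE}_T=o(w^{-2/3})$ and $H=O(w^{-2/3})$. If $\limsup w^{2/3}\Delta\le\delta$ for some $\delta>0$, then for every $\eta>0$,*
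$$\liminf w^{2/3}H^\eta\ge\frac{\pi^2\sigma^2}{6\delta^2}.$$

The second lemma shows that $\Omega_d$ is large enough to attain this trade-off. Throughout, $Q$ is the law of independent Bernoulli$(\alpha)$ entries.

**Lemma 2.** *If $d/w^{1/3}\to\delta\in(0,\infty)$, then*
$$-\frac1{w^3}\log Q(\Omega_d)\le(1+o(1))\frac{\pi^2\sigma^2}{6d^2}.$$

**Proposition 3 (main result).**

(a) *On every data stream, WECI has $\mathrm{LE}_t=0$ for every $t$. Each level $a_t$ can be computed in time polynomial in $w$.*

(b) *Under Assumption 1, WECI satisfies*
$$\limsup_{T\to\infty}\mathrm{MPIW}_T=W(\alpha)+(K+o(1))\,w^{-2/3}.$$

(c) *Under Assumption 1, take any method, possibly knowing $F$, and any horizon $T\ge w^2$. If $\mathrm{LPICE}_T=o(w^{-2/3})$, then*
$$\mathrm{MPIW}_T\ge W(\alpha)+(K-o(1))\,w^{-2/3}.$$

**Interpretation of Proposition 3.** Part (a) covers arbitrary abrupt shifts. It also gives $\mathrm{PICP}_T\ge1-\alpha$ whenever $w$ divides $T$. Parts (b) and (c) show that this protection is obtained at the least possible first-order cost on stable data. The excess width is about 31% below that of the best band method.

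## 6 Economic Implications of Exact Local Calibration

Sanchela and Anand price a forecast by a weighted sum of its mean local error and its mean local width. The latter differs from $\mathrm{MPIW}_T$ by $O(w/T)$. For fixed $\lambda>0$, the least long-run cost in their model is therefore

$$C_w^*=\inf_{\text{methods}}\ \limsup_{T\to\infty}\big(P_{\rm mis}\,\mathrm{LPICE}_T+\lambda\,\mathrm{MPIW}_T\big).$$

**Proposition 4.** *Let Assumption 1 hold. For fixed $P_{\rm mis}>\lambda A$, we have $C_w^*-\lambda W(\alpha)=\Theta(w^{-2/3})$. If $P_{\rm mis}\to\infty$ with $w$, however slowly, then $C^*_w-\lambda W(\alpha)=(\lambda K+o(1))w^{-2/3}$.*

WECI attains the order in the first case and the constant in the second, without knowing either price.

## 7 Limitations and Future Work

The coverage guarantee holds for every admissible $w$, but the width results are asymptotic. We make no efficiency claim for short windows such as $w=24$, and we report no experiments. The cycle length was chosen to simplify the proof, and we have not bounded the time needed to learn the quantiles.

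Width optimality is proved for bounded i.i.d. scores. Extending it to drifting distributions remains open, as does finding the constant in Proposition 4 for a fixed penalty.

WECI sometimes issues the whole range, as any method that meets the LCR on every stream must. Its empty sets can be replaced by a point forecast while a miss is still recorded internally. Proposition 1 concerns recursion (2), without the small numerical stabiliser used in the experiments of Sanchela and Anand.

## Appendix A: Proofs of Theoretical Results

### A.1 Proof of Proposition 1

**Part (a).** Put $\ell_t=w\,\mathrm{LE}_t$ and $\mu=1/(1-M)$. Then $|\ell_t-\ell_s|\le|t-s|$ for all integers $s,t$. Let $G,G'$ be independent, each taking the value $j\ge0$ with probability $(1-M)M^j$. We have $\mathbb E|G-G'|=2M/(1-M^2)\le\mu$.

If $\ell_s>0$, the weight of $\mathrm{err}_s$ in $\hat e_{s+j}$ is

$$\frac{\mathbb P(G=j)\,\ell_s}{\mathbb E\,\ell_{s+j-G'}}\ \ge\ \mathbb P(G=j)\,\frac{\ell_s}{\ell_s+\mathbb E|j-G'|}.$$

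By Jensen's inequality, the right side sums over $j\ge0$ to at least $\ell_s/(\ell_s+\mu)$. Its tail over $j>i$ is at most $M^{i+1}$.

Let $T'\le T$ be the time of the last miss; if there is none, there is nothing to prove. Then $\alpha_{T'}\ge0$, so $\alpha_{T'+1}\ge-\gamma$. Telescoping (2) gives $\sum_{t\le T'}\hat e_t\le\alpha T+1/\gamma+1$. Hence

$$\sum_{s\le T}\mathrm{err}_s\frac{\ell_s}{\ell_s+\mu}\le\alpha T+C,\qquad C=1/\gamma+1+\mu .$$

Fix $R>0$. Call a miss heavy if $\ell_s>R$, and light otherwise. There are at most $(1+\mu/R)(\alpha T+C)$ heavy misses.

Cover the light misses by $J$ disjoint windows of length $w$, each time ending the next window at the latest uncovered light miss. Each window holds at most $\alpha w+R$ misses. The $h$ misses outside these windows are heavy, and $(J-1)w+h\le T$. Therefore

$$\sum_{t\le T}\mathrm{err}_t\le\Big(\alpha+\frac Rw\Big)(T+w-h)+h\le\Big(\alpha+\frac Rw\Big)(T+w)+(1-\alpha)\Big(1+\frac\mu R\Big)(\alpha T+C).$$

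Divide by $T$, let $T\to\infty$, and take $R=\sigma\sqrt{\mu w}$.

**Part (b).** While the level lies in $[\alpha/2,(1+\alpha)/2]$, the stream can realise either value of $\mathrm{err}_t$. Fix $\rho'\in(\rho,\alpha)$ and $c=(1-\alpha)/4$. Repeat the following round. All implied constants are independent of $\gamma$.

*Phase 1.* Play $w$ covered steps. Then play $J$ copies of the pattern "$k+1$ misses, $w$ covered steps". In each copy, $\ell_t$ equals $k+1-\alpha w>0$ at the last miss and at the next $w-k-1$ steps, and is zero otherwise. Each copy therefore contributes to the numerator and denominator of $\hat e_t$ in the ratio $\rho$. The last copy contributes a fixed positive amount to the denominator, while the history before the copies contributes $O(M^{Jw})$. For a large constant $J$, the phase ends with $\hat e_t\le\rho'$.

*Phase 2.* Repeat "$k$ misses, $w-k$ covered steps" until $\alpha_t\ge\alpha+c$. Here $\ell_t=0$, so $\hat e_t$ does not change. The level rises by at least $\gamma(\alpha-\rho')$ per step.

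*Phase 3.* Play misses until $\alpha_t\le\alpha$. After $w$ steps $\ell_t$ takes its largest possible value, so $\hat e_t\ge1-M^j$ after $j$ further steps. The level thus decreases steadily after $O(1)$ steps, and the phase ends.

All levels lie in $[\alpha-O(\gamma),\alpha+c+O(\gamma)]$, so the construction is valid for small $\gamma$. Each round lasts $\Omega(1/\gamma)$ steps. Since the levels are bounded, the average of $\hat e_t$ tends to $\alpha$.

Let $f$ be the fraction of the first $T$ steps spent in Phase 3. As $T\to\infty$,

$$\alpha\le f+(1-f)\rho'+O(\gamma)+o(1),\qquad \mathrm{PICP}_T\le(1-f)(1-k/w)+O(\gamma)+o(1).$$

The first inequality gives $1-f\le(1-\alpha)/(1-\rho')+O(\gamma)+o(1)$. Substitute this into the second, take $\rho'$ close to $\rho$, and then take $\gamma$ small. ∎

### A.2 From Relative Entropy to Width

We first record a bound valid for every method. Since $w(\sum_{t\le T}\mathrm{err}_t-w)\le\sum_{t\le T}N_t\le w\sum_{t\le T}(\alpha+\mathrm{LE}_t)$,

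$$\Delta\ge-\mathrm{LPICE}_T-w/T.\tag{6}$$

**Lemma 3.** *Let $c>0$, and consider a sequence of methods with $\Delta\ge-o(w^{-2/3})$. Suppose that, along every subsequence and for all $\delta,\eta>0$,*

$$H=O(w^{-2/3})\ \text{ and }\ \limsup w^{2/3}\Delta\le\delta\quad\Longrightarrow\quad\liminf w^{2/3}H^\eta\ge c/\delta^2.\tag{7}$$

*Put $f_c(\delta)=A\delta+B\sigma^2c/\delta^2$ and $E_w=w^{2/3}(\mathrm{MPIW}_T-W(\alpha))$. Then:*

(i) *$\liminf E_w\ge\min_{\delta>0}f_c(\delta)$;*

(ii) *if $w^{2/3}\Delta\to\delta>0$ and $\limsup w^{2/3}H\le c/\delta^2$, then $E_w\to f_c(\delta)$.*

*Proof.* Let $\kappa_\eta^-$ and $\kappa_\eta^+$ be the infimum and supremum of $\psi(a)/\mathrm{kl}(a\|\alpha)$ over $a\in[0,1]$ with $0<|a-\alpha|\le\eta$. By Taylor's theorem, both tend to $B\sigma^2$ as $\eta\to0$. By continuity and Assumption 1, $0<\kappa_1^-\le\kappa_1^+<\infty$. The last term of (5), which we call $\Psi$, satisfies

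$$\max(\kappa_1^-H,\ \kappa_\eta^-H^\eta)\le\Psi\le\kappa_\eta^+H^\eta+\kappa_1^+(H-H^\eta).\tag{8}$$

For (i), it suffices to consider a subsequence on which $E_w$ has a finite limit. By (5) and (8), both $|\Delta|$ and $H$ are $O(w^{-2/3})$ there. Pass to a further subsequence with $w^{2/3}\Delta\to\delta_0\ge0$. By (7), the limit of $E_w$ is at least $A\delta_0+\kappa_\eta^-c/\delta^2$ for every $\delta>\delta_0$. This forces $\delta_0>0$. Now let $\delta\downarrow\delta_0$ and $\eta\to0$.

For (ii), (7) gives $w^{2/3}H^\eta\to c/\delta^2$ and $w^{2/3}(H-H^\eta)\to0$ for each $\eta$. Apply (8) and let $\eta\to0$. ∎

The minimum of $f_c$ equals $\frac32A\delta$ at $\delta=(2B\sigma^2c/A)^{1/3}$. It is $K$ for $c=\pi^2\sigma^2/6$, and $3^{1/3}K$ for $c=\pi^2\sigma^2/2$.

### A.3 Proof of Proposition 2

**Lower bound.** A band method has $|\Delta-(\alpha-p)|\le r/T=O(1/w)$ and $\alpha-p\ge(r-1)/w$. Hence $\Delta\ge-O(1/w)$. We verify (7) with $c=\pi^2\sigma^2/2$.

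Under the hypotheses of (7), the band lies in an interval of length $1/\gamma=(\delta+o(1))w^{1/3}$, and $p=\alpha+O(\gamma^2)$. Rescaling gives $z_t\in[0,1]$ with $z_{t+1}=z_t+\gamma(p-\mathrm{err}_t)$.

Fix $\zeta>0$ and let $g(z)=\sin\frac{\pi(z+\zeta)}{1+2\zeta}$, which is positive on a neighbourhood of $[0,1]$. Put $c_\zeta=c/(1+2\zeta)^2$. For $X\sim\mathrm{Bernoulli}(\alpha)$, Taylor's theorem gives, uniformly in $z\in[0,1]$,

$$\log\mathbb E\,\frac{g(z+\gamma(p-X))}{g(z)}=-c_\zeta\gamma^2+O(\gamma^3).$$

The variational inequality $\mathbb E_Pf\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^f$ now yields

$$\mathbb E\Big[\log\frac{g(z_{t+1})}{g(z_t)}\,\Big|\,\text{past}\Big]+c_\zeta\gamma^2-O(\gamma^3)\le\mathrm{kl}(p_t\|\alpha).$$

The left side is always $O(\gamma)$. When $|p_t-\alpha|>\eta$ we have $\mathrm{kl}(p_t\|\alpha)\ge2\eta^2$, so the left side is then at most $O(\gamma)\,\mathrm{kl}(p_t\|\alpha)$. Averaging over $t$ and telescoping,

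$$c_\zeta\gamma^2-O(\gamma^3)-O(1/T)\le H^\eta+O(\gamma)H.$$

Letting $w\to\infty$ and then $\zeta\to0$ proves (7). Lemma 3(i) gives the lower bound.

**Coverage of rule (3).** Put $s_1=\sin(\pi\gamma p)$ and $s_0=\sin(\pi\gamma(1-p))$. For $i\in\{0,1\}$, let

$$u_i=\frac{s_i\,\sin\big(\pi(z_t+\gamma(p-i))\big)}{\sin(\pi\gamma)\sin(\pi z_t)}.$$

The addition formula gives $u_0+u_1=1$. The outcome $\mathrm{err}_t=i$ is possible only if $u_i>0$, that is, only if it keeps $z_{t+1}$ in $(0,1)$. So (3) is a band method with $r=1/\gamma$, and $N_t\le pw+1/\gamma=\alpha w$.

**Width of rule (3).** With widths $W(a_t)$ we have $p_t=a_t$, and a possible outcome $i$ has probability $\min(u_i,1)$. Put $p'=s_1/(s_0+s_1)$ and $\nu=\sin(\pi\gamma)/(s_0+s_1)$. The likelihood ratio of the realised outcome against Bernoulli$(p')$ is at most $\sin(\pi z_{t+1})/(\nu\sin(\pi z_t))$. Since $\sin(\pi z_1)=1$, telescoping gives

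$$\frac1T\sum_{t\le T}\mathbb E\,\mathrm{kl}(p_t\|p')\le-\log\nu=(1+o(1))\frac{\pi^2\sigma^2\gamma^2}2.$$

The difference $\mathrm{kl}(a\|\alpha)-\mathrm{kl}(a\|p')$ is affine in $a$. Hence $H$ exceeds the left side by at most $\mathrm{kl}(\alpha-\Delta\|\alpha)$. Since $\Delta=1/(\gamma w)+O(1/w)$, this is $O(w^{-4/3})$. Lemma 3(ii) applies with $\delta=(\pi^2\sigma^4B/A)^{1/3}$, the minimiser of $f_c$. ∎

### A.4 Proof of Lemma 1

**Step 1: an entropy bound for arrays.** For a binary $n\times\tau$ array $y$ with partial row sums $y_j(u)$, define

$$\Gamma(y)=\sum_{j=1}^{n-1}\max_{0\le u\le\tau}\big(y_{j+1}(u)-y_j(u)\big)\ \ge0 .$$

We claim that every random array $Y$ and every integer $r\ge1$ satisfy

$$\mathrm{KL}(\mathrm{Law}(Y)\|Q)\ge\Phi\big(\mathbb E\Gamma(Y)+nr+\tau\big),\tag{9}$$

where

$$\Phi(D)=(1-r^{-2})\frac{\pi^2\sigma^2\tau(n-1)^3}{6D^2}-n\log\frac{eD}{nr}-\log(erD).$$

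Each term of $\Phi$ is convex and nonincreasing in $D$.

Fix an integer $g\ge0$, put $D=g+nr+\tau$, and suppose that $\Gamma(y)\le g$. For any $r_1,\dots,r_{n-1}\in\{1,\dots,r\}$, set

$$x_1=D-1,\qquad x_{j+1}=x_j-r_j-\max_u\big(y_{j+1}(u)-y_j(u)\big).$$

These points lie in $\{0,\dots,D-1\}$. The walks $x_j+y_j(u)$ are strictly ordered, and their spread is at most $g+(n-1)r+\tau<D$. They therefore never collide modulo $D$. Thus $y$ moves at least $r^{n-1}$ different starting configurations without a collision.

Let $\Pi$ be the one-step transition matrix of $n$ independent Bernoulli$(\alpha)$ walks on $\mathbb Z/D\mathbb Z$, killed at a collision. Its states are the $n$-element subsets. Taking expectations under $Q$,

$$r^{n-1}Q(\Gamma\le g)\le\langle\mathbf 1,\Pi^\tau\mathbf 1\rangle\le\binom Dn\|\Pi\|^\tau.\tag{10}$$

Let $S$ be the cyclic shift on $\mathbb C^D$, with its entry from site $D-1$ to site $0$ multiplied by $(-1)^{n-1}$. Then $\Pi$ is the $n$-th exterior power of $(1-\alpha)I+\alpha S$. Indeed, colliding moves vanish in a wedge product. The order of the sites changes only when a walk wraps around, and the inserted sign cancels the sign of that cyclic permutation.

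The matrix $S$ is unitary. Its eigenvalues are $e^{i\xi}$ for $D$ equally spaced angles $\xi\in(-\pi,\pi]$. Hence $\|\Pi\|$ is the product of the $n$ largest of the numbers

$$|1-\alpha+\alpha e^{i\xi}|=\big(1-4\sigma^2\sin^2(\xi/2)\big)^{1/2}\le\exp\big(-2\sigma^2\sin^2(\xi/2)\big).\tag{11}$$

The $(j+1)$-th smallest $|\xi|$ is at least $\pi j/D$. For $j<n$, the number $z=\pi j/(2D)$ is at most $\pi/(2r)$, so $\sin^2z\ge z^2-z^4/3\ge(1-r^{-2})z^2$. Since $\sum_{j<n}j^2\ge(n-1)^3/3$,

$$-\log\|\Pi\|\ge(1-r^{-2})\frac{\pi^2\sigma^2(n-1)^3}{6D^2}.$$

With (10) and $\binom Dn\le(eD/n)^n$, this gives $-\log Q(\Gamma=g)\ge\Phi(D)+\log(eD)$. The right side is convex in $D$.

The entropy of the nonnegative integer variable $\Gamma(Y)$ is at most $\log(e(1+\mathbb E\Gamma(Y)))$. Data processing through $\Gamma$, followed by Jensen's inequality, now proves (9).

**Step 2: cutting the errors into strips.** Discarding fewer than $w$ final steps changes all the averages in the lemma by $O(1/w)$. We may therefore assume $T=nw$ with $n\ge w$.

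Write the errors as an $n\times w$ array. Fix $L>0$, and put $\tau=\lfloor Lw^{2/3}\rfloor$ and $b=\lfloor w/\tau\rfloor$. For $0\le i<b$, let $Y_i$ consist of columns $i\tau+1,\dots,(i+1)\tau$. We will show that

$$\frac1b\sum_i\mathbb E\Gamma(Y_i)\le(\delta+o(1))\,nw^{1/3}.\tag{12}$$

Let $V_t=w\,\mathrm{LE}_t$. With $t=jw+i\tau$, the $j$-th term of $\Gamma(Y_i)$ is

$$\max_{0\le u\le\tau}(N_{t+u}-N_t)\le(\alpha w-N_t)+\max_{0\le u\le\tau}V_{t+u}.$$

For fixed $i$, the windows counted by these $N_t$, $1\le j<n$, are disjoint and omit exactly $w$ of the $T$ times. So the terms $\alpha w-N_t$ have expected sum at most $T\Delta+w\le(\delta+o(1))nw^{1/3}$. To prove (12), it remains to show that $\mathbb E\max_uV_{t+u}$, averaged over $(i,j)$, is $o(w^{1/3})$.

**Step 3: from mean to maximal local error.** Fix $0<\varepsilon<L/2$ and let $s=\lceil\varepsilon w^{2/3}\rceil$. Cover $\{t,\dots,t+\tau\}$ by $O(\tau/s)$ subintervals $J$ of $s$ points each. Write $\operatorname{osc}_J$ for the maximum minus the minimum on $J$. Then

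$$\max_{0\le u\le\tau}V_{t+u}\le\frac1s\sum_{u=0}^\tau V_{t+u}+\max_J\operatorname{osc}_JN .$$

The first term has averaged expectation $O((\tau/s)\,w\,\mathrm{LPICE}_T)$.

For the second, write $N_v-\alpha w=X_v-X_{v-w}$, where

$$X_v=\sum_{l\le v}(\mathrm{err}_l-p_l)+\sum_{l\le v}(p_l-\alpha).$$

The first sum is a martingale with increments bounded by one. By the Burkholder–Davis–Gundy inequality, its oscillation on $J$ has fourth moment $O(s^2)$. The maximum over $J$ therefore has expectation $O((\tau s)^{1/4})$.

By the Cauchy–Schwarz inequality, the oscillation of the second sum on any $J$ is at most $(s\sum_{u=1}^\tau(p_{t+u}-\alpha)^2)^{1/2}$. By the inequalities of Jensen and Pinsker, its averaged expectation is $O(\sqrt{s\tau H})$. The same two bounds hold on the shifted intervals $J-w$.

After division by $w^{1/3}$, the average of $\mathbb E\max_uV_{t+u}$ is thus at most an absolute constant times

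$$\frac L\varepsilon\,w^{2/3}\mathrm{LPICE}_T+(L\varepsilon)^{1/4}+\big(L\varepsilon\,w^{2/3}H\big)^{1/2}.$$

Let $w\to\infty$ and then $\varepsilon\to0$. This proves (12).

**Step 4: removing large adjustments.** The variable $U_t=1-F(R_t)$ is uniform and independent of the past, and $\mathrm{err}_t=\mathbb I\{U_t<p_t\}$ almost surely. Let $p'_t=p_t$ if $|p_t-\alpha|\le\eta$, and $p'_t=\alpha$ otherwise. Put $\mathrm{err}'_t=\mathbb I\{U_t<p'_t\}$, and let $Y'_i$ be the corresponding strips.

The expected number of changed entries is at most $TH/(2\eta^2)=O(nw^{1/3})$. One change alters $\Gamma$ by at most $2$, and $b\asymp w^{1/3}$. So (12) also holds for the $Y'_i$.

By the chain rule and the convexity of $\mathrm{kl}$,

$$\mathrm{KL}(\mathrm{Law}(\mathrm{err}')\|Q)\le\sum_{t\le T}\mathbb E\,\mathrm{kl}(p'_t\|\alpha)=TH^\eta .$$

Since $Q$ is a product measure, the left side is at least $\sum_i\mathrm{KL}(\mathrm{Law}(Y'_i)\|Q)$.

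Fix $\zeta>0$ and apply (9) with $r=\lceil\zeta w^{1/3}\rceil$. By (12) and the convexity and monotonicity of $\Phi$,

$$\frac{TH^\eta}{nb}\ge\frac1n\,\Phi\big((\delta+\zeta+o(1))nw^{1/3}\big)=\frac{\pi^2\sigma^2L}{6(\delta+\zeta)^2}-\log\frac{e(\delta+\zeta)}\zeta+o(1).$$

Finally, $T/(nb)=(L+o(1))w^{2/3}$. Divide by $L$, and let $w\to\infty$, $L\to\infty$ and $\zeta\to0$, in this order. ∎

### A.5 Proof of Lemma 2

Put $n'=n-2w$. Let $\mathcal A(\tau,\mu)$ be the set of binary $n'\times\tau$ arrays with all row sums equal to $\mu$ and with $y_{j+1}(u)-y_j(u)\le d-1$ for all $j,u$.

**Step 1: splitting the columns.** Let $b=\lfloor w^{1/6}\rfloor$. Write $w=\sum_{i=1}^b\tau_i$ and $m=\sum_{i=1}^b\mu_i$, with integer summands as equal as possible. Then

$$\tau_i\sim w^{5/6},\qquad \mu_i/\tau_i=\alpha+O(w^{-2/3}).$$

Placing arrays from the sets $\mathcal A(\tau_i,\mu_i)$ side by side gives an array in $\mathcal A(w,m)$. Hence $Q(\mathcal A(w,m))\ge\prod_iQ(\mathcal A(\tau_i,\mu_i))$.

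Fix one pair $(\tau,\mu)$. All estimates below are uniform in this choice. Put $p=\mu/\tau$ and $v=\tau p(1-p)/d^2$, so that $v\to\infty$. Let $Q_p$ be the Bernoulli$(p)$ product law.

**Step 2: a Toeplitz determinant.** An array lies in $\mathcal A(\tau,\mu)$ exactly when the paths $y_j(u)-jd$ are disjoint and end at $\mu-jd$. The difference of two paths changes by at most one per step, so disjoint paths keep their order. With $X\sim\mathrm{Binomial}(\tau,p)$, the determinant formula gives

$$Q_p(\mathcal A(\tau,\mu))=\det\big[\mathbb P(X=\mu+(i-j)d)\big]_{i,j\le n'}.$$

Let $\varphi(\xi)=\mathbb Ee^{i\xi(X-\mu)}$. The matrix is the Toeplitz matrix $\mathcal T(g)$ with symbol

$$g(\theta)=\sum_l\mathbb P(X=\mu+ld)\,e^{il\theta}=\frac1d\sum_j\varphi\Big(\frac{\theta+2\pi j}d\Big),\qquad|\theta|\le\pi,$$

where $j$ runs over the $d$ integers for which the argument lies in $(-\pi,\pi]$.

For $|\xi|\le3\pi/d$,

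$$\varphi(\xi)=\exp\big(-\tau p(1-p)\xi^2/2+O(\tau/d^3)\big),\qquad \tau/d^3\to0.$$

So for large $w$, the terms $j=\pm1$ have positive real part, and the term $j=0$ has real part at least $\frac34e^{-v\theta^2/2}$.

For $|j|\ge2$, use (11) with $p$ in place of $\alpha$, together with $|\sin(\xi/2)|\ge|\xi|/\pi$. The $j$-th term has modulus at most $e^{-2v(2|j|-1)^2}$, and these bounds sum to $O(e^{-18v})$. Since $\pi^2/2<18$, for large $w$ we obtain

$$f(\theta):=\operatorname{Re}g(\theta)\ge\frac1{2d}\,e^{-v\theta^2/2}.$$

**Step 3: bounding the determinant.** We use two classical inequalities, due to Ostrowski and Taussky and to Szegő, and recall their proofs.

The Hermitian part of $\mathcal T(g)$ is the positive definite matrix $\mathcal T(f)$. Thus $\mathcal T(g)=\mathcal T(f)^{1/2}(I+iG)\mathcal T(f)^{1/2}$ with $G$ Hermitian, and so $|\det\mathcal T(g)|\ge\det\mathcal T(f)$.

Next, let $\phi_1,\dots,\phi_{n'}$ be the trigonometric polynomials associated with an orthonormal eigenbasis of $\mathcal T(f)$. With respect to $d\theta/2\pi$, the eigenvalues are $\int f|\phi_l|^2$. Also $\int|\phi_l|^2=1$ and $\sum_l|\phi_l|^2\equiv n'$. Jensen's inequality gives

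$$\log\det\mathcal T(f)\ge n'\int_{-\pi}^{\pi}\log f\,\frac{d\theta}{2\pi}\ge-n'\Big(\frac{\pi^2v}6+\log(2d)\Big).$$

All row sums equal $\tau p$, so $Q(\mathcal A(\tau,\mu))=Q_p(\mathcal A(\tau,\mu))\,e^{-n'\tau\,\mathrm{kl}(p\|\alpha)}$. Here $\mathrm{kl}(p\|\alpha)=O(w^{-4/3})$. Summing over the $b$ pieces,

$$-\frac1{n'}\log Q(\mathcal A(w,m))\le(1+o(1))\frac{\pi^2\sigma^2w}{6d^2}+O(w^{1/6}\log w).\tag{13}$$

The last term is negligible because $w/d^2\asymp w^{1/3}$.

**Step 4: the boundary rows.** Let $\bar\beta=\min(\beta,m)$, so that $\beta-(d-1)\le\bar\beta\le\beta$. Given $y\in\mathcal A(w,m)$, add $w$ rows at each end:

- before $y$, the rows with partial sums $\min(y_1,\bar\beta+i)$, for $i=0,\dots,w-1$;
- after $y$, the rows with partial sums $\max(y_{n'},\bar\beta-i)$, for $i=w-1,\dots,0$.

Each new path runs from $0$ to $m$ with increments in $\{0,1\}$. Consecutive new paths differ by at most $1\le d-1$. Those adjacent to $y$ equal $y_1$ and $y_{n'}$, since $m\le w-1$. The first path is at most $\bar\beta$ and the last is at least $\bar\beta$.

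This defines an injection into $\Omega_d$. It adds $2w^2$ entries, so

$$Q(\Omega_d)\ge\min(\alpha,1-\alpha)^{2w^2}\,Q(\mathcal A(w,m)).$$

Take logarithms, divide by $w^3$ and use (13). The added entries contribute $O(1/w)=o(d^{-2})$. ∎

### A.6 Proof of Proposition 3

**Part (a), coverage.** If $Z_d(v1)=0$, the algorithm issues the whole range and cannot miss. If $Z_d(v0)=0$, it issues the empty set and must miss. Hence $Z_d(v)>0$ throughout, and the errors of every cycle form an array in $\Omega_d$.

A window ending at position $u$ of row $j+1$ contains $m-y_j(u)+y_{j+1}(u)\le k$ misses. A window ending at position $u$ of a first row contains at most $\beta(u)$ misses from that row. By (4), it contains at most $k-\beta(u)$ misses from the preceding cycle, whatever spacing that cycle used. Thus $N_t\le k$ for all $t$.

**Part (a), computation.** Consider paths in $\{0,\dots,w\}\times\mathbb Z$ with steps $(1,0)$ and $(1,1)$. Represent row $j$ by $y_j(u)-jd$. Add the two fixed paths $\beta(u)-d+1$ and $\beta(u)-(n+1)d$. Then (4) says that these $n+2$ paths are disjoint and that path $j$ ends at height $m-jd$.

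If $v$ already violates one of these conditions, then $Z_d(v)=0$. Otherwise, delete the vertices used by the fixed paths and by $v$, except the current endpoint of an unfinished row. Any disjoint family of remaining paths joins up with $v$ into disjoint paths of full length, and so preserves order.

Hence $Z_d(v)$ is a determinant of size at most $w^2$. Its entries are path counts, each at most $2^w$, which are found by dynamic programming. The computation takes polynomial time.

**Part (c).** By (6), $\Delta\ge-o(w^{-2/3})$. Lemma 1, whose proof applies along any subsequence, gives (7) with $c=\pi^2\sigma^2/6$. Apply Lemma 3(i).

**Part (b), an ideal cycle.** Let $\delta_*=(\pi^2\sigma^4B/(3A))^{1/3}$, and take any integers $d\sim\delta_*w^{1/3}$. Run one cycle with the true widths $W(a_t)$, so that $T=w^3$ and $p_t=a_t$.

The ratios defining $a_t$ telescope, so the error array is uniform on $\Omega_d$. All arrays in $\Omega_d$ have the same number of ones, so this law equals $Q(\cdot\mid\Omega_d)$. By the chain rule and Lemma 2,

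$$H=-\frac{\log Q(\Omega_d)}{w^3}\le\Big(\frac{\pi^2\sigma^2}{6\delta_*^2}+o(1)\Big)w^{-2/3}.$$

Moreover, $\mathrm{LPICE}_T=0$ and $\Delta=\alpha-m/w=(\delta_*+o(1))w^{-2/3}$. By Lemma 1 and Lemma 3(ii), the expected mean width of the ideal cycle is

$$W(\alpha)+(K+o(1))\,w^{-2/3}.\tag{14}$$

**Part (b), estimated quantiles.** Fix $w$. By the Glivenko–Cantelli theorem and the strict monotonicity of $F$, we have $\widehat W_t(a)\to W(a)$ almost surely for each $a\in(0,1)$. The levels in $(0,1)$ that WECI can use form a finite set $\mathcal L$.

Couple each cycle with an ideal cycle that has the same spacing and the same scores. The spacing is determined before these scores are drawn. The two error arrays can differ only if some $R_t$ in the cycle lies between $\widehat W_t(a)$ and $W(a)$ for some $a\in\mathcal L$. This has probability at most

$$\sum_{t\text{ in the cycle}}\ \sum_{a\in\mathcal L}\mathbb E\big|F(\widehat W_t(a))-(1-a)\big|,$$

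which tends to zero as the cycle index grows. When the arrays agree, so do the levels. Since widths are bounded, the expected mean widths of the two cycles differ by an amount that tends to zero.

The estimates $\hat A$ and $\hat B$ converge almost surely to the corresponding difference quotients of $W$. These tend to $A$ and $B$ as $w\to\infty$. So for large $w$, almost surely, the spacing eventually stays within distance one of a deterministic number $d_w\sim\delta_*w^{1/3}$.

Estimate (14) holds along every sequence of such spacings, and therefore uniformly over them. Averaging over cycles proves (b). ∎

### A.7 Proof of Proposition 4

WECI gives both upper bounds. For the lower bounds, choose for each $w$ a method and a horizon $T\ge w^2$ whose cost is at most $C_w^*+1/w$. By (5), (6) and $\psi\ge0$,

$$C_w^*-\lambda W(\alpha)\ge(P_{\rm mis}-\lambda A)\,\mathrm{LPICE}_T-O(1/w).\tag{15}$$

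If $P_{\rm mis}\to\infty$, then (15) and the upper bound give $\mathrm{LPICE}_T=o(w^{-2/3})$. Proposition 3(c) yields the constant $\lambda K$.

Now fix $P_{\rm mis}>\lambda A$, and suppose that $\liminf w^{2/3}(C_w^*-\lambda W(\alpha))\le0$. Along a subsequence attaining this lower limit, (15) again gives $\mathrm{LPICE}_T=o(w^{-2/3})$. Proposition 3(c) then shows that the lower limit is at least $\lambda K>0$, a contradiction. ∎
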